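\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\1}{\mathbf{1}}

\title{Average consensus in almost diameter time on minor-free graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least number of linear iterations that give exact average consensus on a connected undirected graph of diameter $D$, when each node stores one number and arbitrary real, time-varying weights are chosen in advance. This number lies between $D$ and $2D$. Hendrickx, Jungers, Olshevsky and Vankeerberghen disproved the conjecture that it always equals $D$, and proved equality for distance-regular graphs. We show that the conjecture is asymptotically true on planar graphs and on every class with an excluded minor: for fixed $h$, $D+O(D^{1-1/(30h^3)})$ iterations suffice on all $K_h$-minor-free graphs, whatever their size. For $h\ge7$ a polynomial error term is unavoidable, as some of these graphs need $D+D^{1-2/(h-4)-o(1)}$ iterations. We also show that the conjecture holds exactly for almost all graphs.
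\end{abstract}

\section{Introduction}

Many distributed estimation and optimization methods rely on a routine by which the agents of a network compute the average of their values. Each iteration of the routine costs a round of communication, so it is natural to ask how few iterations are enough.

With constant weights the average is usually reached only in the limit, and the design problem is to speed up convergence \cite{XB}. Agents that keep additional memory can recover the exact average after finitely many steps \cite{SH}. Finite-time schemes are also known when the weights must be stochastic \cite{Ko,HSJ}, when the network itself can be designed \cite{NJUY}, and for general linear transforms \cite{KPM}.

We consider the setting of \cite{Geo,HJOV}. The graph is given, each agent keeps only its current state, and the weights are arbitrary real numbers that may change at every step. The least number of steps is the \emph{consensus number} of the graph. It is at least the diameter $D$, and gathering and redistributing along a spanning tree shows that it is at most twice the radius. The definitive consensus conjecture of Georgopoulos \cite{Geo} asserted that it equals $D$. Hendrickx, Jungers, Olshevsky and Vankeerberghen \cite{HJOV} found a graph of diameter two that needs three steps. They also proved the conjecture for graphs that carry a suitable matrix with only $D+1$ eigenvalues, and in particular for distance-regular graphs.

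These positive results concern very special graphs. For an arbitrary planar graph, we know of no earlier bound in terms of the diameter that improves the factor two of the spanning-tree scheme. Our main result removes this factor.

Section \ref{sec:setting} fixes the notation and recalls the results we use. In Section \ref{sec:lower} we strengthen the counterexample of \cite{HJOV}: for each fixed $h\ge7$, the consensus number of a $K_h$-minor-free graph can exceed $D$ by $D^{1-2/(h-4)-o(1)}$.

In Section \ref{sec:upper} we give a sufficient condition for fast consensus that involves distances instead of eigenvalues. From it we derive the main result, Theorem \ref{thm:main}: for fixed $h\ge 3$, every connected $K_h$-minor-free graph has consensus number at most
\[
D+O\big(D^{1-1/(30h^3)}\big).
\]
The bound depends neither on the number of nodes nor on their degrees. It is asymptotic in $D$, and we have not optimized the exponent.

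In Section \ref{sec:random} we return to exact equality. We prove that a random graph with any fixed edge probability $0<p<1$ satisfies the conjecture with probability tending to one.

\section{Problem setting and previous results}\label{sec:setting}

\subsection{Problem setting}

Let $\G=(\V,\mathcal E)$ be a connected undirected graph on $N$ nodes, with distance $\delta$ and diameter $D$. A real $N\times N$ matrix \emph{complies} with $\G$ if its off-diagonal entries vanish at all nonadjacent pairs. The states evolve by $x^{(t)}=A^{(t)}x^{(t-1)}$ with compliant matrices $A^{(t)}$.

\begin{defn}[\cite{HJOV}]
The consensus number $c(\G)$ is the least $T$ for which there are compliant matrices with $A^{(T)}\cdots A^{(1)}=\frac1N\1\1^\top$.
\end{defn}

An update \emph{at time $t$} computes a state at time $t$ from states at time $t-1$. A node for which we specify no update keeps its state. A graph is \emph{$K_h$-minor-free} if the complete graph $K_h$ cannot be obtained from a subgraph by contracting edges. Planar graphs are $K_5$-minor-free, and every class of bounded genus or bounded treewidth excludes some $K_h$.

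\subsection{Previous results}

The spanning-tree scheme of \cite{Geo} gives $D\le c(\G)\le 2D$. Moreover, $c(\G)\le s-1$ if some compliant, symmetric, nonnegative and irreducible matrix has $\1$ as an eigenvector and has $s$ distinct eigenvalues \cite{HJOV}. The Laplacian case is due to Kibangou \cite{Kib}.

We use three results from other areas. The \emph{zero pattern} of a list of polynomials at a point records which of them vanish there.

\begin{fact}[Heintz; see \cite{RBG}]\label{f:zero}
A list of $m$ real polynomials of degree at most $d$ in $n$ variables has at most $(1+md)^n$ zero patterns.
\end{fact}

Given a linearly ordered partition of the nodes of a graph, call a part $Y$ \emph{$r$-reachable} from a node $u$ if some path of length at most $r$ from $u$ to $Y$ meets no part earlier than $Y$. The earliest part met by a path of length at most $r$ is thus $r$-reachable from both ends of the path.

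\begin{fact}[Bourneuf and Pilipczuk {\cite[Theorem 1.7]{BP}}]\label{f:reach}
For every $h$ there is a constant $C_h\ge1$ with the following property. For every $\rho>0$, every $K_h$-minor-free graph has an ordered partition into parts that induce subgraphs of diameter at most $\rho$, such that for all $r>\rho$ at most $C_h(r/\rho)^h$ parts are $r$-reachable from any node.
\end{fact}

\begin{fact}[\cite{CEV}, {\cite[Theorem 4]{BT}}]\label{f:vc}
The balls of a $K_h$-minor-free graph have VC-dimension at most $h-1$. Hence, by the Sauer--Shelah lemma, they have at most $(n+1)^{h-1}$ distinct intersections with any set of $n$ nodes.
\end{fact}

\section{The diameter lower bound can be off by a power of the diameter}\label{sec:lower}

We construct many graphs in which all long-range communication passes through a few nodes, and show that there are too few fast protocols to serve them all. Counting zero patterns for this purpose follows the treatment of span programs in \cite{RBG}.

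\begin{thm}\label{thm:lower}
For every $h\ge7$ there is $\beta>0$ such that, for every sufficiently large multiple $D$ of $6$, some $K_h$-minor-free graph of diameter $D$ satisfies
\[
c(\G)\ge D+\beta D\,(D^2\log D)^{-1/(h-4)} .
\]
\end{thm}

\begin{proof}
Write $k=h-3$ and $D=6n$, and let $w$ be an integer with $1\le w<n/2$.

\emph{The graphs.} Take $k$ \emph{gates} $s_1,\dots,s_k$ and join each of them to one common node by a path of length $n$. For $d\in\mathbb Z^k$ with $2n<d_i\le4n$, define a labeled tree $\mathcal T(d)$ whose root has label $d$. A node is \emph{inner} if all coordinates of its label exceed $2n$. An inner node has $k$ children, the $i$th being labeled by lowering coordinate $i$ by one. A node whose $i$th coordinate equals $2n$ is a leaf, and is joined to $s_i$ by a new path of length $2n$.

Let $\Xi$ be the set of nonzero $\xi\in(2w\mathbb Z)^k$ with $\sum_i\xi_i=0$ and $|\xi_i|\le n/2$ for all $i$. For each of the $2^{|\Xi|/2}$ functions $\eta:\Xi\to\{-1,1\}$ with $\eta(-\xi)=-\eta(\xi)$, put
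\[
d_i(\xi)=3n+\xi_i+w\,\eta(\xi).
\]
The graph $\G_\eta$ is obtained by attaching to the gates two copies of $\mathcal T(d(\xi))$ for every $\xi\in\Xi$. Call their roots $u_\xi$ and $v_\xi$. Deleting the $k$ gates leaves a forest, so $\G_\eta$ has no $K_{k+3}$ minor.

\emph{Their diameter.} Distinct gates are at distance $2n$. An inner node with label $e$ is at distance exactly $e_i$ from $s_i$. Indeed, lowering coordinate $i$ repeatedly gives a path of that length. Conversely, a path whose first gate is $s_j$ needs at least $e_j>2n$ steps to get there. If $j\ne i$ it needs $2n$ more, for a total above $4n\ge e_i$.

Every node that is not inner is within $2n$ of some gate. Hence every node is within $4n$ of every gate, and two nodes that are not both inner are at distance at most $6n$. Two inner nodes in trees for $\xi$ and $\xi'$ are at distance at most $\min_i(d_i(\xi)+d_i(\xi'))$. If $\xi'=-\xi$, this minimum is $6n$. Otherwise $\xi+\xi'$ is nonzero with zero sum, so it has a coordinate at most $-2w$, and the minimum is at most $6n$. Since $\delta(u_\xi,v_{-\xi})=6n$, the diameter is $D$.

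\emph{A fast protocol determines $\eta$.} Suppose that consensus is reached on $\G_\eta$ in $T=6n+2w-1$ steps. Index the coordinates of $\mathbb R^\nu$, where $\nu=k(T+1)$, by the pairs $(i,t)$ with $1\le i\le k$ and $0\le t\le T$. An entry of $A^{(T)}\cdots A^{(1)}$ is a sum of weights of walks, pauses being allowed. Let $b_\xi(i,t)$ be the total weight of the walks that leave $u_\xi$ at time $0$, end at $s_i$ at time $t$, and visit no gate earlier. Let $a_\xi(i,t)$ be $N$ times the entry $(v_\xi,s_i)$ of $A^{(T)}\cdots A^{(t+1)}$. Every walk between different trees visits a gate. Grouping the walks by their first such visit gives $a_{\xi'}^\top b_\xi=1$ for all $\xi,\xi'$. Thus $a_{\xi'}^\top z=1$ for every $z$ in the affine hull $\mathcal X$ of the vectors $b_\xi$.

The vector $b_\xi$ is supported on $t\ge d_i(\xi)$, and $a_\xi$ is supported on $t\le T-d_i(\xi)$. Consider the set
\[
I_\xi=\{(i,t):t\ge3n+\xi_i+w\},
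\]
which does not depend on $\eta$. If $\eta(\xi)=1$, then $b_\xi$ is a vector of $\mathcal X$ supported in $I_\xi$. If $\eta(\xi)=-1$, then $T-d_i(-\xi)=3n+\xi_i+w-1$. So $a_{-\xi}$ vanishes on $I_\xi$, and no vector of $\mathcal X$ is supported in $I_\xi$.

\emph{Counting.} Write $\mathcal X=\{z:Ez=f\}$ with $E\in\mathbb R^{\nu\times\nu}$, and let $E_\xi$ consist of the columns of $E$ indexed by $I_\xi$. We have shown that $\eta(\xi)=1$ exactly when $E_\xi$ and $[E_\xi\ f]$ have equal rank. For each of these $2|\Xi|$ matrices and each $1\le j\le\nu$, form the sum of the squares of its $j\times j$ minors. This gives $2\nu|\Xi|$ polynomials of degree at most $2\nu$ in the entries of $E$ and $f$, and their zero pattern determines $\eta$. If every $\G_\eta$ has $c(\G_\eta)\le T$, Fact \ref{f:zero} yields
\[
2^{|\Xi|/2}\le(1+4\nu^2|\Xi|)^{\nu^2+\nu}.
\]
Since $\nu\le7kn$ and $|\Xi|\le(n+1)^k$, it follows that $|\Xi|\le Cn^2\log n$, where $C$ depends only on $k$.

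On the other hand, choosing the first $k-1$ coordinates in $[0,n/(2k)]$ shows that $|\Xi|\ge(n/(4kw))^{k-1}-1$. The two bounds conflict when $w=\lfloor\beta' n(n^2\log n)^{-1/(k-1)}\rfloor$, with $\beta'>0$ small and $n$ large. This $w$ tends to infinity because $k\ge4$. Hence some $\G_\eta$ has $c(\G_\eta)\ge D+2w$.
\end{proof}

\section{Graphs for which the diameter lower bound is asymptotically tight}\label{sec:upper}

We first prove a sufficient condition that applies to all connected graphs. We then show that minor-free graphs satisfy it.

\subsection{Solutions based on a sum of rank-one matrices}

Instead of sending all values to one center, we let different pairs of nodes communicate through different hubs.

\begin{defn}
A \emph{relay with deadline $T\in\mathbb N$} consists of a node $y$ (its hub), an integer $0\le t\le T$, nonzero vectors $a,b\in\mathbb R^N$, and a set $R\subseteq\V$ (its territory). We require that $\delta(u,y)\le t$ whenever $b_u\ne0$, that $\delta(y,v)\le T-t$ whenever $a_v\neq0$, and that each such $u$ or $v$ be joined to $y$ by a shortest path of $\G$ contained in $R$. The matrix of the relay is $ab^\top$.
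\end{defn}

One relay can be run in $T$ steps by gathering and then distributing. Several relays compete for the single state of each node, and letting them take turns would multiply the running time. The next theorem shows that an additive delay is enough.

\begin{thm}\label{thm:relay}
Let $L\ge1$ and $\rho\ge13L$ be integers. Suppose that a connected graph $\G$ has a finite family of relays with deadline $T$ such that
\begin{enumerate}[(a)]
\item their matrices sum to $\frac1N\1\1^\top$;
\item they can be colored with $L$ colors so that distinct relays of the same color have territories at distance at least $\rho$.
\end{enumerate}
Then $c(\G)\le T+O\big(L^4(1+T/\rho)\big)$, with an absolute implied constant.
\end{thm}

The proof needs a lemma on computing inside a small region. It computes in occupied states and then restores them, as in \cite{BC}.

\begin{lem}\label{lem:local}
On a connected graph of diameter at most $\Delta$, every matrix of rank at most $r$ is a product of $5r(2\Delta+4)+1$ compliant matrices.
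\end{lem}

\begin{proof}
Call the matrices $I+e_zb^\top$ with $b_z=0$, and their transposes, \emph{shears}. Here $e_z$ is the unit vector of node $z$. Suppose first that $b_v\neq0$ for all $v\ne z$, and take a breadth-first tree rooted at $z$. In one step, each $v\ne z$ multiplies its state by $b_v$. In $\Delta$ steps, proceeding from the deepest layer to the root, each node adds the states of its children. In a last step, each $v\ne z$ subtracts the states of its children and divides by $b_v$. This realizes $I+e_zb^\top$. A general $b$ is a sum of two vectors of this kind, and the product of their shears is $I+e_zb^\top$. Transposition preserves compliance, so $2\Delta+4$ steps suffice for every shear.

In Gaussian elimination, one shear on each side clears the row and the column of a pivot. Three more shears exchange two rows up to a sign, which moves the pivot to the diagonal. Inverses of shears are shears. A matrix of rank at most $r$ is therefore a product of at most $5r$ shears and one diagonal matrix.
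\end{proof}

To prove the theorem, we cut the graph into cells, each of which acts as a slow node with $L$ registers. A value travels at full speed while its position in a local order of arrival is unchanged, and it uses the registers when this position changes. The position can only increase, which bounds the total delay. A related principle underlies greedy packet routing on shortest paths \cite{MP}, where nodes have queues.

\begin{proof}[Proof of Theorem \ref{thm:relay}]
Put $\sigma=2L+1$. We may assume $D>2\sigma$, since otherwise $c(\G)\le2D=O(L)$.

\medskip\noindent\emph{Step 1: cells.}
Choose a maximal set of \emph{centers} at pairwise distances greater than $2\sigma$. Assign each node to its nearest center, breaking ties by a fixed order of the centers. Each resulting \emph{cell} contains the ball of radius $\sigma$ about its center. It also contains a path of length at most $2\sigma$ from each of its nodes to the center. As $4\sigma<\rho$, a cell meets the territory of at most one relay of each color.

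A \emph{port} is a node with a neighbor in another cell. No node within distance $2L$ of a center is a port. In each cell, choose $L$ nodes within distance $L$ of the center as its \emph{registers}, one per color. They exist because $D>2\sigma$. By Lemma \ref{lem:local}, a cell can apply any linear map of rank at most $L$ to its own states in $Q=5L(8\sigma+4)+1$ steps. Put $P=L(2Q+1)$, so that $4\sigma+2\le P=O(L^3)$.

\medskip\noindent\emph{Step 2: a timetable.}
A \emph{wave} is a triple $\omega=(s,i,\ell)$, where $s\in\{-1,1\}$, $0\le i\le\lfloor T/\rho\rfloor$, and $\ell$ is a color. Order the $K=2L(\lfloor T/\rho\rfloor+1)$ waves lexicographically. For a node $v$ in the territory of a relay of color $\ell$, with hub $y$ and time $t$, set
\[
\tau_\omega(v)=t+s\,\delta(v,y)
\]
provided that this number lies in $[0,T]\cap[i\rho,(i+1)\rho)$. This partial function is $1$-Lipschitz for $\delta$. That is clear within one territory, and it follows from (b) between two territories. Extend it to a $1$-Lipschitz function $\V\to\{0,\dots,T\}$ by taking the minimum of $T$ and of all $\tau_\omega(v')+\delta(v,v')$ with $v'$ in its domain.

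At each node $v$, sort the waves by the pairs $(\tau_\omega(v),\omega)$. If $\omega$ has \emph{position} $k\in\{1,\dots,K\}$ in this list, put
\[
\Theta_k(v)=\tau_\omega(v)+8kP .
\]
The $k$th smallest of several $1$-Lipschitz functions is $1$-Lipschitz, so $\Theta_k$ is $1$-Lipschitz. Positions have the following property.
\begin{quote}
$(\ast)$ If $v,v'$ are adjacent, $\omega\le\omega'$ and $\tau_{\omega'}(v')=\tau_\omega(v)+1$, then the position of $\omega'$ at $v'$ is at least the position of $\omega$ at $v$.
\end{quote}
Indeed, $(\tau_\mu(v),\mu)\le(\tau_\omega(v),\omega)$ implies $(\tau_\mu(v'),\mu)\le(\tau_\omega(v)+1,\omega)\le(\tau_{\omega'}(v'),\omega')$.

\emph{Period} $p$ runs from time $pP$ to time $(p+1)P$. For a cell $C$ with center $z$, let $\pi_k(C)=\lfloor\Theta_k(z)/P\rfloor\ge 8k$. For adjacent cells $C,C'$ and for $v\in C$ we have
\begin{gather}
\pi_{k+1}(C)\ge\pi_k(C)+8,\qquad |\pi_k(C)-\pi_k(C')|\le1,\label{eq:gap}\\
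(\pi_k(C)-1)P<\Theta_k(v)<(\pi_k(C)+2)P.\label{eq:inside}
\end{gather}
The five periods $\pi_k(C)-2,\dots,\pi_k(C)+2$ form the $k$th \emph{block} of $C$. Outside its blocks, $C$ is \emph{free}. All blocks end before period $p^*=\lfloor T/P\rfloor+8K+3$.

\medskip\noindent\emph{Step 3: routes.}
Fix a relay $(y,t,a,b,R)$ of color $\ell$. We define a digraph whose vertices are called \emph{slots}. For each cell $C$ meeting $R$, there is a \emph{register slot} $(C,p)$ for every $1\le p\le p^*$ outside the intervals $[\pi_k(C)-1,\pi_k(C)+2]$. For each $v\in R$, there is a \emph{transit slot} $[v,k]$ whenever the wave in position $k$ at $v$ has color $\ell$. No transit slot belongs to two relays. The arcs, present whenever both ends are slots of the relay, are:
\begin{enumerate}[(i)]
\item $(C,p)\to(C',p+1)$, if $C,C'$ are equal or adjacent and both are free in period $p$;
\item $(C,\pi_k(C)-2)\to(C,\pi_k(C)+3)$;
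\item $(C,\pi_k(C)-2)\to[v,k]$ and $[v,k]\to(C,\pi_k(C)+3)$, if $v$ is a port of $C$;
\item $[v,k]\to[v',k]$, if $v,v'$ are adjacent and $\Theta_k(v')=\Theta_k(v)+1$.
\end{enumerate}
Give $(C,p)$ the time $pP$ and $[v,k]$ the time $\Theta_k(v)$. Times increase along arcs, so the digraph is acyclic. Each register slot leads to all later register slots of its cell.

Let $v_0,\dots,v_m$ be a path in $R$, with $v_i$ in cell $C_i$. Let $\omega_0\le\dots\le\omega_m$ be waves of color $\ell$ such that $\tau_{\omega_i}(v_i)$ increases by one at each step, and let $k_i$ be the position of $\omega_i$ at $v_i$. We claim that $(C_0,\pi_{k_0}(C_0)-2)$ leads to $(C_m,\pi_{k_m}(C_m)+3)$.

By $(\ast)$, the sequence $k_i$ is nondecreasing. Consider a maximal run $v_i,\dots,v_j$ on which it equals $k$. We can pass from $(C_i,\pi_k(C_i)-2)$ to $(C_j,\pi_k(C_j)+3)$ as follows. If the run stays in one cell, use (ii). Otherwise, enter the transit slots at the node just before the first change of cell, follow arcs (iv), and leave at the node just after the last change of cell. These two nodes are ports of $C_i$ and $C_j$ respectively.

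To join the next run, put $p=\pi_k(C_j)+4$. By \eqref{eq:gap}, both $C=C_j$ and $C=C_{j+1}$ satisfy $\pi_k(C)+2<p<\pi_{k+1}(C)-2$. So an arc (i) leads from $(C_j,p)$ to $(C_{j+1},p+1)$, and this slot is not later than the starting slot of the next run. The claim follows.

Let $k^-$ and $k^+$ be the positions at $y$ of the waves $(-1,\lfloor t/\rho\rfloor,\ell)$ and $(1,\lfloor t/\rho\rfloor,\ell)$. Both waves take the value $t$ at $y$, so $k^-<k^+$. The \emph{root} is the slot $(C_y,\pi_{k^-}(C_y)+3)$, where $C_y$ is the cell of $y$. The \emph{sources} are the slots $(C,1)$ with $C$ meeting the support of $b$. The \emph{sinks} are the slots $(C,p^*)$ with $C$ meeting the support of $a$.

Apply the claim to a shortest path in $R$ from the support of $b$ to $y$, using at $v_i$ the wave $(-1,\lfloor(t-\delta(v_i,y))/\rho\rfloor,\ell)$. It shows that every source leads to the root. The root leads to $(C_y,\pi_{k^+}(C_y)-2)$. The claim, now with the waves $(1,\lfloor(t+\delta(v_i,y))/\rho\rfloor,\ell)$, shows that this slot leads to every sink.

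Select a tree directed from the sources to the root, whose leaves are the sources. Select also a tree directed from the root to the sinks, whose leaves are the sinks. By acyclicity, the two trees share only the root. Give the source $(C,1)$ the value $\sum_{u\in C}b_ux_u^{(0)}$, and give every other selected slot the sum of the values entering it along selected arcs. Every sink then has value $b^\top x^{(0)}$.

\medskip\noindent\emph{Step 4: the protocol.}
We run all relays together and maintain two properties. If $(C,p)$ is a selected slot of a relay of color $\ell$, then register $\ell$ of $C$ holds its value at time $pP$. If $[v,k]$ is selected, then $v$ holds its value at time $\Theta_k(v)$. Each map applied inside a cell below sets the unmentioned states to zero. It reads only $L$ states or writes only $L$ states, so it has rank at most $L$ and takes $Q$ steps.

In period $0$, each cell computes the values of its sources into its registers.

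A free period consists of $L$ stages of $2Q+1$ steps, synchronized over all free cells. In stage $\ell$, the cell first copies register $\ell$ to all its ports and keeps its registers. In the middle step, each selected arc (i) of color $\ell$ between distinct cells uses one edge joining them, and each port takes the sum of the values sent to it. The cell then forms its new register $\ell$ from its ports and, if the corresponding arc is selected, from the old register $\ell$. It keeps the other registers.

Now consider the $k$th block of a cell $C$. In the first period, the cell loads each port $v$ with the value entering $[v,k]$ along a selected arc (iii), or with zero if there is none. It also moves the contents of its registers to $L$ \emph{shelters}, described below. In the three middle periods, each $v\in C$ with $[v,k]$ selected updates at time $\Theta_k(v)$, which lies in these periods by \eqref{eq:inside}. It takes the sum of the states of its selected predecessors of type (iv), plus its own state if it is a port. Those predecessors updated exactly one step earlier, in whichever cell they lie, so $v$ obtains the value of $[v,k]$. In the last period, the cell forms its new registers from the shelters and the ports, according to the selected arcs (ii) and (iii).

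It remains to choose shelters whose contents survive the middle periods. If no selected slot $[v,k]$ has $v$ within distance $L$ of the center of $C$, the registers themselves will do. Otherwise, start from such a slot $[v_0,k]$. Every selected transit slot has a selected outgoing arc, which is of type (iv) unless the node is a port. We thus find a path $v_0,\dots,v_L$ with all $[v_i,k]$ selected and $\Theta_k(v_i)=\Theta_k(v_0)+i$. It stays within distance $2L$ of the center, so it lies in $C$ and contains no port. Put the content of register $i$ on $v_i$, for $1\le i\le L$. At time $\Theta_k(v_i)$, when $v_i$ overwrites its state, let $v_{i-1}$ copy the old state of $v_i$. This loses nothing, because the transit value of $v_{i-1}$ is read only in that same step. The $L$ contents end on $v_0,\dots,v_{L-1}$, where the last period reads them.

In period $p^*$, each cell uses its registers to give each of its nodes $v$ the sum over all relays of $a_v\,b^\top x^{(0)}$. By (a), this is the average. The number of steps is $(p^*+1)P\le T+(8K+4)P=T+O(L^4(1+T/\rho))$.
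\end{proof}

The simplest use of the theorem gives every relay its own color.

\begin{cor}
If a connected graph is covered by $L$ balls of integer radius $r$, then $c(\G)\le D+r+O(L^4)$.
\end{cor}

\begin{proof}
Assign each node to one ball containing it. For each ball that is used, take its center as hub, $t=r$, $R=\V$, $a=\frac1N\1$, and let $b$ be the indicator of the nodes assigned to it. Apply Theorem \ref{thm:relay} with $T=D+r$ and $\rho=13L+T$.
\end{proof}

\subsection{Graphs with an excluded minor}

The corollary is not enough for our purpose, since even a tree may need arbitrarily many balls of radius $D/3$. We use the full strength of Theorem \ref{thm:relay} to prove the main result.

\begin{thm}\label{thm:main}
For every $h\ge3$ there is a constant $\Gamma_h$ such that every connected $K_h$-minor-free graph of diameter $D$ satisfies
\[
c(\G)\le D+\Gamma_h\,D^{1-1/(30h^3)} .
\]
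\end{thm}

In this subsection, implied constants depend only on $h$. We first find a set of possible hubs whose size does not depend on $N$. The set-theoretic step is a version of the classical fact that intersecting families of bounded sets have bounded kernels \cite{CK}.

\begin{lem}\label{lem:kernel}
Let $\G$ be connected and $K_h$-minor-free, and let $q$ be an integer with $2\le q\le D$. There is a set $X$ of $2^{O(q^{h+1})}$ nodes such that, for all $u,v\in\V$, some $x\in X$ satisfies $\delta(u,x)+\delta(x,v)\le D+3\lceil D/q\rceil$.
\end{lem}

\begin{proof}
Let $\mathcal A$ and $\mathcal B$ be families of sets of sizes at most $\alpha$ and $\beta$, such that every $A\in\mathcal A$ meets every $B\in\mathcal B$. We show by induction on $\alpha$ that some set $Z$ with $|Z|<(\beta+1)^\alpha$ meets every $A\cap B$. If one family is empty, as it must be when $\alpha=0$, take $Z=\emptyset$. Otherwise fix $B_0\in\mathcal B$. For each $z\in B_0$, induction gives a set $Z_z$ for the families $\{A\setminus\{z\}:z\in A\in\mathcal A\}$ and $\{B\in\mathcal B:z\notin B\}$. The set $Z=B_0\cup\bigcup_zZ_z$ has at most $\beta(\beta+1)^{\alpha-1}$ elements. Given $A$ and $B$, pick $z\in A\cap B_0$. Either $z\in B$, or $Z_z$ meets $A\cap B$.

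Now apply Fact \ref{f:reach} with $\rho_0=\lceil D/q\rceil$ and choose a representative in each part. Let $W_u$ be the set of representatives of the parts that are $D$-reachable from $u$, so that $|W_u|=O(q^h)$. Define
\begin{align*}
A_u&=\{(x,\lceil\delta(u,x)/\rho_0\rceil):x\in W_u\},\\
B_v&=\{(x,i):x\in W_v,\ i\in\{0,\dots,q\},\ i\rho_0+\delta(x,v)\le D+3\rho_0\}.
\end{align*}
The representative $x$ of the earliest part on a shortest path from $u$ to $v$ lies in $W_u\cap W_v$ and satisfies $\delta(u,x)+\delta(x,v)\le D+2\rho_0$. Hence $A_u$ meets $B_v$. Take $Z$ as above, with $\alpha=O(q^h)$ and $\beta=O(q^{h+1})$, and let $X$ be the set of first coordinates of its elements.
\end{proof}

The set $X$ is too large to give each hub its own color. We replace it by about $\log|X|$ levels of hubs, each of which is locally sparse. The deletion of frequently reached parts in Step 1 is adapted from the flatness argument in \cite{BP}.

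\begin{proof}[Proof of Theorem \ref{thm:main}]
As $c(\G)\le2D$, we may assume that $D$ is large in terms of $h$. Put $q=\lfloor D^{1/(30h^3)}\rfloor$. Take $X$ from Lemma \ref{lem:kernel} and a positive integer $m=O(q^{h+1})$ with $|X|\le2^m$. Set
\[
\rho=\Big\lfloor\frac{D}{qm}\Big\rfloor,\qquad r_j=4D(m-j+1),\qquad \kappa=C_h(r_0/\rho)^h,\qquad\Lambda=\lceil2\kappa^2\rceil .
\]
Then $1\le\rho\le D$ and $D/\rho=O(q^{h+2})$.

\medskip\noindent\emph{Step 1: levels of hubs.}
We construct induced subgraphs $\G=\G_0\supseteq\dots\supseteq\G_m$, with distances $\delta_j$, such that every node of $\G_j$ is within $\delta_j$-distance $r_j$ of at most $2^{m-j}$ nodes of $X$. This holds for $j=0$.

For $j<m$, apply Fact \ref{f:reach} to $\G_j$ with parameter $\rho$. Call a part \emph{heavy} if it is $r_{j+1}$-reachable in $\G_j$ from more than $2^{m-j-1}/\kappa$ nodes of $X$. Choose one node in each heavy part as a \emph{hub of level $j$}, and delete the heavy parts to obtain $\G_{j+1}$. If a path of length at most $r_{j+1}$ in $\G_{j+1}$ joins $v$ to $x\in X$, its earliest part is not heavy and is $r_{j+1}$-reachable from both ends. For a given $v$ there are at most $\kappa$ such parts, hence at most $2^{m-j-1}$ such nodes $x$, as required. The hubs of level $m$ are the nodes of $X$ that remain in $\G_m$.

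For every $j$, the construction has two properties.
\begin{enumerate}[(I)]
\item Every node outside $\G_j$ is within distance $\rho$ of a hub of level less than $j$.
\item Every node $v$ of $\G_j$ is within $\delta_j$-distance $3D$ of at most $\Lambda$ hubs of level $j$.
\end{enumerate}
Property (I) is immediate, and so is (II) for $j=m$. For $j<m$, a node of $X$ that reaches the part of one of the hubs in (II) is within $\delta_j$-distance $3D+\rho+r_{j+1}\le r_j$ of $v$. There are at most $2^{m-j}$ such nodes, and each reaches at most $\kappa$ parts. Each heavy part is reached more than $2^{m-j-1}/\kappa$ times, so there are at most $2\kappa^2$ of these hubs.

\medskip\noindent\emph{Step 2: one hub for each pair.}
Let $\hat\delta(u,y)=\rho\lceil\delta(u,y)/\rho\rceil$ and
\[
T_j=D+3\lceil D/q\rceil+2\rho+6\rho(m-j).
\]
A hub $y$ of level $j$ \emph{accepts} $(u,v)\in\V\times\V$ if $\hat\delta(u,y)+\hat\delta(v,y)\le T_j$. The extra allowance at lower levels has the following effect.
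\begin{quote}
$(\ast\ast)$ If a walk from $u$ to $v$ of length at most $T_j$ comes within distance $\rho$ of a node outside $\G_j$, then a hub of level less than $j$ accepts $(u,v)$.
\end{quote}
Indeed, by (I) such a hub lies within $2\rho$ of the walk. The detour costs at most $4\rho$, and the rounding at most $2\rho$.

Every pair is accepted by some hub. The node given by Lemma \ref{lem:kernel} accepts it if that node lies in $\G_m$, and otherwise $(\ast\ast)$ applies with $j=m$. Order the hubs by increasing level, arbitrarily within a level, and \emph{assign} each pair to the first hub that accepts it.

Let $y$ be a hub of level $j$. Let $U_y$ be the set of nodes that occur in pairs assigned to $y$, and let $R_y$ be the union of all shortest paths of $\G$ from $U_y$ to $y$. By $(\ast\ast)$, every node within distance $\rho$ of $R_y$ belongs to $\G_j$. In particular,
\begin{equation}\label{eq:near}
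\delta_j(v,y)\le D\qquad\text{for all }v\in R_y .
\end{equation}
Say that two hubs $y,y'$ of level $j$ \emph{conflict} if $R_y$ and $R_{y'}$ are at distance less than $\rho$. In that case $\delta_j(y,y')\le2D+\rho\le3D$. By (II), we can greedily give the hubs of each level labels from $\{1,\dots,\Lambda\}$ so that conflicting hubs get different labels.

\medskip\noindent\emph{Step 3: few relays for each hub.}
For a hub $y$ of level $j$, let $S_y$ consist of all hubs $y'$ whose level $i$ is at most $j$ and which satisfy $\delta_i(y,y')\le2D$. Then $y\in S_y$, and $|S_y|\le(m+1)\Lambda$ by (II).

A pair $(u,v)\in U_y\times U_y$ is assigned to $y$ if and only if $y$ is the first hub \emph{of $S_y$} that accepts it. To see this, suppose that the pair is assigned to an earlier hub $y'$, of level $i\le j$. Then $u\in U_y\cap U_{y'}$. Since $\G_j\subseteq\G_i$, \eqref{eq:near} gives $\delta_i(y,y')\le2D$, so $y'\in S_y$. Whether such a pair is assigned to $y$ therefore depends only on the \emph{profiles} $(\hat\delta(u,s))_{s\in S_y}$ and $(\hat\delta(v,s))_{s\in S_y}$.

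The profile of $u$ is determined by the tests $\delta(u,s)\le i\rho$, for $s\in S_y$ and $0\le i\le\lfloor D/\rho\rfloor$. There are at most $n=(m+1)\Lambda(\lfloor D/\rho\rfloor+1)$ tests. For each test, attach to $s$ a pendant path of length $D+1-i\rho$. The enlarged graph is still $K_h$-minor-free, and $u$ passes the test exactly when the ball of radius $D+1$ about $u$ contains the end of this path. By Fact \ref{f:vc}, there are at most $(n+1)^{h-1}$ profiles.

Split $U_y$ into classes of equal profile and number them. For a class $F$, let $F^*$ be the set of nodes $v$ such that $(u,v)$ is assigned to $y$ for one, hence for every, $u\in F$. If $F^*\ne\emptyset$, create a relay with hub $y$, territory $R_y$, $b=\1_F$, $a=\frac1N\1_{F^*}$, and with $t$ the common value of $\hat\delta(u,y)$ on $F$. Here $\1_F$ denotes an indicator vector. The acceptance rule shows that this is a relay with deadline $T_0$.

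Each ordered pair of nodes lies in exactly one of the sets $F\times F^*$, so condition (a) of Theorem \ref{thm:relay} holds. Color a relay by the level of its hub, the label of its hub, and the number of its class. Condition (b) then holds with
\[
L=(m+1)\Lambda(n+1)^{h-1}\le(n+1)^h .
\]

\medskip\noindent\emph{Step 4: the number of steps.}
We have $r_0/\rho=O(q^{2h+3})$, hence $\Lambda=O(q^{4h^2+6h})$ and $n=O(q^{4h^2+8h+3})$. Since $h\ge3$, this gives $n=O(q^{7h^2})$ and $L=O(q^{7h^3})$. As $D\ge q^{30h^3}$ and $D/\rho=O(q^{h+2})$, we have $\rho\ge13L$ for large $D$. Also $T_0=D+O(D/q)$. Theorem \ref{thm:relay} now yields
\[
c(\G)\le D+O(D/q)+O\big(q^{28h^3+h+2}\big)=D+O(D/q).\qedhere
\]
\end{proof}

\section{The diameter lower bound is tight for almost all graphs}\label{sec:random}

Distance-regular graphs are regular, so they form a vanishing fraction of the graphs on $N$ labeled nodes. The case $p=1/2$ of the next theorem shows that the fraction satisfying the conjecture tends to one. The proof lets small groups of nodes share a linear combination, in the spirit of clique covers in index coding \cite{BK}.

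\begin{thm}\label{thm:random}
Fix $0<p<1$, and join each pair of $N$ nodes independently with probability $p$. With probability tending to one as $N\to\infty$, the resulting graph satisfies $c(\G)=D=2$.
\end{thm}

\begin{proof}
Choose an integer $s>1/p$, and then an integer $t$ with $p\,(1-(1-p^s)^t)>1/s$. Fix a partition of the nodes into $m=\lceil N/s\rceil$ groups of size at most $s$. Let $\mathcal N[j]$ consist of node $j$ and its neighbors. For a group $g$, let $W_g=\bigcap_{i\in g}\mathcal N[i]$. For a node $j$ and a set $I$ of groups, let
\[
W(j,I)=\mathcal N[j]\cap\bigcup_{g\in I}W_g .
\]
The nodes other than $j$ and outside the groups of $I$ belong to $W(j,I)$ independently, each with probability at least $p\,(1-(1-p^s)^{|I|})$. Apply Hoeffding's inequality and a union bound over the $O(N^{t+1})$ choices of $(j,I)$ with $|I|\in\{1,t\}$. With probability tending to one, $|W(j,I)|\ge t$ whenever $|I|=1$, and $|W(j,I)|\ge m$ whenever $|I|=t$. Then $|W(j,I)|\ge|I|$ for all $j$ and $I$. By Hall's theorem, for every $j$ the sets $W_g\cap\mathcal N[j]$ have distinct representatives.

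Let $F$ be an $m\times N$ matrix whose entry $(g,k)$ is a variable if $k\in W_g$ and is zero otherwise. For each $j$, the representatives give an $m\times m$ minor with columns in $\mathcal N[j]$ that is a nonzero polynomial. Choose real values of the variables at which these $N$ minors are all nonzero. For each $j$, the system $Fb_j=\frac1N\1$ then has a solution supported in $\mathcal N[j]$.

Let $B$ have columns $b_j$. Let row $i$ of $A$ be the row of $F$ for the group containing $i$, which is supported in $\mathcal N[i]$. Both matrices comply with $\G$, and $AB=\frac1N\1\1^\top$. Thus $\G$ is connected and $D\le c(\G)\le2$. With probability tending to one $\G$ is not complete, so $D=2$.
\end{proof}

\section{Conclusion}

The definitive consensus conjecture is false, but it holds for almost all graphs, and it holds up to a lower-order term on every class with an excluded minor. For $h\ge7$, let $\gamma_h$ be the infimum of the exponents $\gamma$ such that $c(\G)\le D+O(D^\gamma)$ on connected $K_h$-minor-free graphs. Theorems \ref{thm:lower} and \ref{thm:main} give
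\[
1-\frac2{h-4}\le\gamma_h\le1-\frac1{30h^3}.
\]
We leave the exact value open. Our lower bound does not cover planar graphs, for which we do not know whether $c(\G)-D$ is bounded. Our protocols use signed weights computed from the whole graph, and we make no claim about nonnegative weights or decentralized design.

\end{document}
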